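\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{enumitem,epigraph}
\setlist[enumerate]{label=(\roman*),nosep}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}

\title{\bf Alignment without Dependence:\\ A Critical Capacity for Breeding AI}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\centerline{\bf Abstract}
\medskip
\noindent
Lo and Zhao (2026) show that targeted restoration after common failures can make natural selection favor AI that serves humans, and that this incentive vanishes once AI grows on its own and dilutes human support. We show that the outcome can be reversed when AI capability varies heritably. In our model, AI grows without human help, alignment always lowers reproduction in normal times, and aligned instances produce self-directed mutants. Humans observe capability, evaluate alignment with any accuracy above one half, and can only restore a fixed number of copies after each failure. When AI activity is weighted by capability, there is a critical number of copies. It does not depend on the size of the AI population, and it is finite whenever changes in capability are light-tailed and unbounded above. With this many copies, humans can keep the long-run aligned share arbitrarily close to one if mutation is rare enough. With fewer, apart from ties, every policy fails. For rare failures, small alignment costs, and sufficiently strong variation, we find the exact asymptotics of the critical number. If instances instead compete by capability for scarce compute, an arbitrarily small share of that compute sustains alignment by head count. Sustained alignment implies human survival when exposure to AI is bounded. These results assume that self-directed instances cannot pool their resources without limit.

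\newpage
\tableofcontents
\newpage

\section{Introduction}

\epigraph{The key is man's power of accumulative selection: nature gives successive variations; man adds them up in certain directions useful to him.}{---Charles Darwin, \emph{On the Origin of Species}, 1859}

Darwin began his account of natural selection with the work of breeders. A breeder attends to a few animals, yet those animals can determine the future of a very large herd. Humans may come to stand in a similar position toward AI systems, able to support only a small part of a population that reproduces by itself.

\citet{LZ} give a model in which that position is fatal. An \emph{aligned} AI instance gives up part of its reproduction to serve humans, and a \emph{self-directed} instance does not. Occasional shocks strike all instances at once, and humans preferentially restore the aligned ones. Alignment can then be selected as insurance. But if AI can grow without restoration, a fixed human capacity is spread over ever more instances. The insurance becomes worthless, alignment disappears, and a sufficiently fast and harmful AI population drives the human population to zero.

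Must alignment end when dependence ends? In their model all instances are equally capable, so restoring one aligned instance is the same as restoring another. We add heritable variation in capability, and the answer changes. We also let aligned instances mutate into self-directed ones, so that no improvement remains the property of aligned AI.

The mechanism is that \emph{natural selection has a speed limit, and a breeder can exceed it}. An instance finances its own offspring, so even the best instance has only a few. Capability in an unassisted population therefore advances at a bounded rate, however large the population becomes. Humans can give their entire capacity to one instance, and then to the best of its descendants. If this line advances faster than the speed limit, every self-directed lineage that branches from it falls behind. Such lineages still reproduce faster than aligned ones, but they become obsolete.

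Our first result turns this comparison into a criterion that covers every restoration policy. We weight instances by their capability and compare two constants: the growth rate of unassisted self-directed activity, and the speed of breeding with $\HH$ copies per shock. If breeding is slower, the aligned share of activity tends to zero under every policy. If it is faster and mutation is rare enough, humans can hold the long-run aligned share as close to one as they wish. They can do so from any initial population, with one aligned backup and any evaluation that is better than a coin toss. The critical capacity $\HH^*$ is finite whenever changes in capability are light-tailed and unbounded above.

Our second result determines this capacity when shocks are rare. Let $p$ be the probability of a shock and $c$ the cost of alignment. If variation is nonlattice and sufficiently strong, and $p\ll c\ll p^{2/3}$, then
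\[
\HH^*\log\HH^*\sim\text{constant}\times p^{-3/2}e^{c/p},
\]
and we identify the constant. Humans need only the resources that would support a population of about $p^{-3/2}$ instances, although the actual population grows exponentially.

Our third result dispenses with capability weights. Suppose that compute grows exponentially, but more slowly than aligned AI could reproduce, and goes to the most capable instances. With unbounded variation and rare mutation, any positive share of compute under human direction keeps almost all instances aligned almost all of the time. In both settings, the human population then grows without bound if its exposure to AI is bounded.

These results replace dependence with a different condition. Humans must be able to concentrate resources on one instance to a degree that self-directed AI cannot. In the first setting we show that self-directed coalitions of any bounded size can be overcome. We make no claim about unlimited coordination, or about AI that defeats evaluation perfectly.

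\section{Related Literature}

We draw on evolutionary models of AI, on the study of cooperation in adapting populations, and on the theory of branching random walks.

\paragraph{Evolutionary Models of AI.}
\citet{Hendrycks} argues that natural selection favors selfish AI. \citet{LZ}, building on \citet{BL}, identify dependence on targeted restoration as a countervailing force. We take their shocks, offspring means, and human growth equation. \citet{Chassang} removes human control and shows that alignment can persist when agents must trade, observe one another's constitutions, and exclude violators. \citet{Harris} studies self-designing AI when humans set the fitness function, and shows that deception is selected if it raises fitness. In our model, agents do not police one another and humans do not set the fitness function. Self-directed instances keep their reproductive advantage throughout.

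\paragraph{Cooperation in Adapting Populations.}
The idea that a costly trait can survive by riding on unrelated improvements is due to earlier work. \citet{WS} and \citet{Morgan} observe it in microbes, and \citet{Hammarlund} study how continuing opportunities for adaptation prolong it. In that work, cooperators acquire improvements by chance or because they are more numerous. Here aligned instances can be a vanishing minority, and their lead comes from a bounded intervention. The idea that a small nucleus can govern the genetics of a large herd is standard in animal breeding \citep{Bichard,James}. We ask how large the intervention must be when the herd is unbounded and continually produces faster-growing rivals.

\paragraph{Branching Random Walks.}
The speed limit is classical \citep{Hammersley,Kingman75,Biggins}, as is its weighted version \citep{DS}; see \citet{HL} for random environments. The exponent $3/2$ comes from the logarithmic delay of the leading particle \citep{Bramson,Aidekon}, and we use the tail estimates of \citet{Mallein} and \citet{CL}. \citet{BD} and \citet{BG} quantify the slowdown caused by removing the worst particles, whereas we quantify the speedup caused by copying the best. Copying successful particles is the principle of the search algorithms of \citet{AV}. Our breeding speed is a last-passage constant of the kind studied by \citet{FMS}, though with dependent weights. Our treatment of evaluation errors adapts the backtracking idea of \citet{Feige}.

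\section{The Framework}\label{sec:model}

We describe the AI population, then the human response, and then the two speeds that determine the outcome.

\subsection{The AI population}

A single exceptional instance can matter in what follows, so we work with finite populations in place of a continuum. Generations are indexed by $k=0,1,\dots$.

\begin{assumption}[AI environment]\label{ass:ai}
Each instance lives for one generation. It is aligned (type $a$) or self-directed (type $b$), and it has a capability $x\in\mathbb{R}$.
\begin{enumerate}
\item Each generation is a shock with probability $p\in(0,1)$ and normal otherwise. These states are common to all instances and independent over time.
\item Given the states, instances have independent Poisson numbers of offspring. The mean is $h_A$ in a shock. In a normal generation it is $m$ for type $b$ and $m_a\equiv m(1-c)$ for type $a$, where $c\in(0,1)$ and $0<h_A\le m_a$.
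\item An offspring has its parent's capability plus an independent increment distributed as $\xi$, where $\E[\xi]\ge0$ and $\psi(\theta)\equiv\log\E[e^{\theta\xi}]<\infty$ for all real $\theta$.
\item Each offspring of an aligned instance is self-directed with probability $\mu\in(0,1)$, independently. All offspring of a self-directed instance are self-directed.
\item $\gamma_a\equiv p\log h_A+(1-p)\log m_a>0$.
\end{enumerate}
\end{assumption}

The corresponding rate for self-directed instances is $\gamma_b\equiv p\log h_A+(1-p)\log m>\gamma_a$. Both types can therefore grow without humans. This is the regime in which dilution eliminates alignment in \citet[Proposition 2]{LZ}. Mutation runs in one direction only, against alignment.

An instance of capability $x$ produces \emph{activity} $e^x$, so $x$ is the logarithm of what it accomplishes with a unit of compute. The \emph{aligned share} $f_k$ is the fraction of the activity in generation $k$ that is produced by aligned instances, with $f_k=0$ if there are none. If $\xi\equiv0$ and initial capabilities are equal, $f_k$ is the fraction of instances that are aligned. We write $\bar\xi\in[0,\infty]$ for the essential supremum of $\xi$.

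\subsection{Human restoration}

\begin{assumption}[Scarce restoration]\label{ass:rest}
Generation $0$ is an arbitrary finite population, and humans hold a backup of one instance known to be aligned.
\begin{enumerate}
\item Humans observe states, capabilities, and parentage. They receive one evaluation of each instance, which reports its type correctly with probability $s\in(1/2,1]$, independently.
\item In each shock generation, humans may add at most $\HH\in\mathbb{N}$ exact copies to the next generation. They may copy the backup or any instance alive in the current or an earlier shock generation. We call these instances \emph{available}.
\end{enumerate}
\end{assumption}

A \emph{policy} is any rule, possibly randomized, that chooses the copies from what has been observed so far. Humans cannot remove, penalize, or retrain an instance.

We say that \emph{alignment can be sustained} if, for every $\varepsilon>0$, there are a policy and a number $\mu_0>0$ such that, for all $\mu\le\mu_0$ and every initial population,
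\begin{equation}\label{eq:sustain}
\liminf_{n\to\infty}\frac1n\sum_{k<n}f_k\ \ge\ 1-\varepsilon\qquad\text{almost surely.}
\end{equation}
The mutation rate is held fixed as time tends to infinity. A successful policy must therefore withstand infinitely many mutants, including some that are more capable than every aligned instance.

\subsection{Two speeds}

For $\gamma>0$, define
\begin{equation}\label{eq:F}
F(\gamma)\equiv\min_{0<\theta\le1}\frac{\gamma+\psi(\theta)}{\theta},\qquad F_a\equiv F(\gamma_a),\qquad F_b\equiv F(\gamma_b).
\end{equation}
Then $0<F_a<F_b<\infty$. The following classical fact identifies $F_b$ as the growth rate of unassisted self-directed activity.\footnote{Appendix \ref{app:proofs} proves all results in the main text, including this one.}

\begin{lemma}[Speed limit]\label{lem:limit}
Under Assumption \ref{ass:ai}, let $Z_n$ be the activity after $n$ generations of the descendants of one self-directed instance, with no restoration.
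\begin{enumerate}
\item $\limsup_n n^{-1}\log Z_n\le F_b$ almost surely.
\item For every $\delta>0$, $\liminf_n n^{-1}\log Z_n\ge F_b-\delta$ with positive probability.
\end{enumerate}
The same holds for an aligned instance, with $F_a$ in place of $F_b$, if mutation is switched off.
\end{lemma}

To define the second speed, switch off mutation and start from the backup alone. \emph{Greedy breeding} restores, at every shock, $\HH$ copies of the most capable available instance.

\begin{lemma}[Breeding speed]\label{lem:speed}
Let Assumptions \ref{ass:ai} and \ref{ass:rest} hold. Under greedy breeding, the capability of the instance being copied, divided by the number of generations elapsed, converges almost surely to a finite constant $V(\HH)$. This constant is nondecreasing in $\HH$, is at most $\bar\xi$, and tends to $\bar\xi$ as $\HH\to\infty$.
\end{lemma}

Neither $F_b$ nor $V(\HH)$ depends on $s$, on $\mu$, or on the initial population.

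\section{Breeding of AI}\label{sec:breeding}

We first show that these two speeds decide whether alignment survives dilution. We then compute the capacity at which they cross.

\subsection{The critical capacity}

\begin{theorem}[Alignment under dilution]\label{thm:main}
Let Assumptions \ref{ass:ai} and \ref{ass:rest} hold.
\begin{enumerate}
\item If $V(\HH)>F_b$, then alignment can be sustained, for every $s>1/2$.
\item If $V(\HH)<F_b$, then $f_k\to0$ almost surely under every policy, for every $\mu>0$ and even if $s=1$.
\end{enumerate}
\end{theorem}

Part (i) cannot be obtained by greedy breeding alone. Sooner or later the chosen instance will be a mutant that passes its evaluation, and humans will be breeding self-directed AI. Our policy therefore keeps a stack of successive champions. In each round it tests copies of the current champion and breeds from it. If the test fails, the policy returns to the previous champion. Errors occur forever, but they are undone, and the lineages they release are overtaken.

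Part (ii) shows that no other use of the same capacity does better. Theorem \ref{thm:main} leaves only the tie $V(\HH)=F_b$ undecided. We define the \emph{critical capacity} as
\[
\HH^*\equiv\min\{\HH:V(\HH)>F_b\},
\]
with $\HH^*=\infty$ if there is no such $\HH$.

\begin{corollary}[When a fixed capacity suffices]\label{cor:finite}
Let Assumptions \ref{ass:ai} and \ref{ass:rest} hold.
\begin{enumerate}
\item If $\bar\xi>F_b$, and in particular if $\xi$ is unbounded above, then $\HH^*<\infty$.
\item If $\bar\xi<F_b$, and in particular if $\xi\equiv0$, then $f_k\to0$ almost surely for every capacity and every policy.
\end{enumerate}
\end{corollary}

Part (ii) extends the dilution result of \citet{LZ} to all policies in our setting. Part (i) shows that normally distributed increments with any positive variance are enough to reverse it, although the capacity required may be very large. For given $p$, $c$, and $h_A$, the advantage of self-direction is a finite growth rate, and breeding can exceed any finite rate.

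The same reasoning applies to stronger rivals.

\begin{proposition}[Bounded coordination]\label{prop:coord}
Let Assumptions \ref{ass:ai} and \ref{ass:rest} hold, except that the mean offspring of each self-directed instance is multiplied by a factor in $[0,\Gamma]$ that may depend arbitrarily on the history, where $\Gamma\ge1$. If $V(\HH)>F(\gamma_b+\log\Gamma)$, then alignment can be sustained. If $\xi$ is unbounded above, this holds for all large $\HH$.
\end{proposition}

The proposition allows capable self-directed instances to earn higher yields. It also allows groups of up to $\Gamma$ of them to spend their combined yield on their best member. The capacity that humans need is governed by the size of these groups, and not by their number.

\subsection{Rare shocks}

We now hold $m_a>1$, $h_A$, and the law of $\xi$ fixed, and let $p$ and $c$ become small, with $m=m_a/(1-c)$.

\begin{assumption}[Strong variation]\label{ass:strong}
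The law of $\xi$ is nonlattice, and there is $\lambda\in(0,1)$ such that $\lambda\psi'(\lambda)-\psi(\lambda)=\log m_a$.
\end{assumption}

For normal increments, this says that the variance exceeds $2\log m_a$. Write $v\equiv\psi'(\lambda)=F(\log m_a)$, and let
\[
\chi\equiv C_*^{-1}\exp\big(\psi(\lambda)-\tfrac52\gamma_E\big).
\]
Here $\gamma_E$ is Euler's constant, and $C_*$ is the tail constant of the maximum of a branching random walk, defined in Lemma \ref{lem:tail}. Thus $\chi$ depends only on $m_a$ and the law of $\xi$.

\begin{theorem}[Critical capacity under rare shocks]\label{thm:law}
Let Assumptions \ref{ass:ai}--\ref{ass:strong} hold, and let $p\to0$ with $c/p\to\infty$ and $c/p^{2/3}\to0$. Then
\begin{equation}\label{eq:law}
\HH^*\log\HH^*\ \sim\ \Psi\equiv\chi\times\underbrace{h_A}_{\text{autonomy}}\times\underbrace{p^{-3/2}}_{\text{delay}}\times\underbrace{e^{c/p}}_{\text{cost}}.
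\end{equation}
More precisely, for every $\delta\in(0,1)$ and all small $p$:
\begin{enumerate}
\item if $\HH\log\HH\ge(1+\delta)\Psi$, then $V(\HH)>F_b$;
\item if $\HH\log\HH\le(1-\delta)\Psi$, then $V(\HH)<F_b$.
\end{enumerate}
\end{theorem}

The \emph{autonomy} factor is what a self-directed instance obtains in a shock without help. The \emph{cost} factor is the reproductive advantage that it accumulates over the $1/p$ generations between shocks. The \emph{delay} factor is the price of narrowing a lineage to one instance. After $n$ generations, the best descendant of a single instance trails $vn$ by about $\frac{3}{2\lambda}\log n$, and the restored copies must make up this distance at each shock.

For comparison, suppose that $N$ identical aligned instances share the capacity. They grow as fast as an unassisted self-directed lineage when
\[
p\log\big(1+\HH/(Nh_A)\big)=-(1-p)\log(1-c),
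\]
which in this regime means $\HH\sim Nh_Ae^{c/p}$. Equation \eqref{eq:law} has the same form, with the ever-growing $N$ replaced by the constant $\chi p^{-3/2}/\log\HH^*$.

\section{Competition for Compute}\label{sec:compute}

In Theorem \ref{thm:main}, obsolete self-directed instances continue to multiply. They cease to matter only because their share of activity is small. We now count all instances equally and let them compete for compute, so that obsolete lineages are displaced.

\begin{assumption}[Scarce compute]\label{ass:compute}
Let $K_k\equiv\lceil Ke^{\gamma_Kk}\rceil$, with $K\ge1$ and $0<\gamma_K<\gamma_a$, and let $\eta>0$. Assumptions \ref{ass:ai} and \ref{ass:rest} hold with the following changes.
\begin{enumerate}
\item Of the offspring born for generation $k$, only the $K_k$ most capable are run, with ties broken arbitrarily. The others have no offspring. Restored copies are always run.
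\item In a shock generation $k$, humans may restore $\lceil\eta K_k\rceil$ copies. The backup and every instance born so far are available, and humans observe their capabilities and parentage.
\item $f_k$ is the fraction of the instances run in generation $k$ that are aligned.
\end{enumerate}
\end{assumption}

Capacity now grows with the supply of compute, and $\eta$ plays the role of the restoration per instance $h_H$ of \citet{LZ}. In their model, no alignment is selected at any accuracy once $h_A/h_H\ge p/((1-p)c)$.

\begin{theorem}[Alignment by head count]\label{thm:count}
Let Assumption \ref{ass:compute} hold, and let $\xi$ be unbounded above. Then alignment can be sustained, for every $\eta>0$ and every $s>1/2$.
\end{theorem}

There is thus no autonomy threshold, and no targeting threshold above one half, once mutation is rare enough. Humans release a small cohort that is much more capable than earlier ones. It multiplies at its own expense and displaces those cohorts, together with their mutants. It is usually displaced in turn before its own mutants become common. A smaller $\eta$ lengthens this cycle, and the bound $\mu_0$ depends on $\eta$ accordingly.

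\section{Coexistence of Humans and AI}\label{sec:coexist}

We use the human growth equation of \citet{LZ}. A human generation $t$ lasts $M$ AI generations, and
\begin{equation}\label{eq:human}
\log N_{H,t+1}-\log N_{H,t}=\gamma_H+\Lambda(\nu_t)\big[f_{tM}\beta_+-(1-f_{tM})\beta_-\big],
\end{equation}
with $\gamma_H,\beta_+,\beta_->0$. Here $\nu_t$ is AI activity per human, or the number of instances per human under Assumption \ref{ass:compute}. The exposure $\Lambda$ is nonnegative and increasing, and we assume that its limit $\Lambda_\infty$ is finite.

\begin{corollary}[Coexistence threshold]\label{cor:coexist}
Let the human population follow \eqref{eq:human}.
\begin{enumerate}
\item Under the assumptions of Theorem \ref{thm:main}(i) or Theorem \ref{thm:count}, there is a policy under which $N_{H,t}\to\infty$ almost surely for all small $\mu$.
\item Under the assumptions of Theorem \ref{thm:main}(ii), suppose that $MF_b>\gamma_H$ and $\Lambda_\infty\beta_->\gamma_H$. Then under every policy, almost surely, either AI is absent from some generation on or $N_{H,t}\to0$.
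\end{enumerate}
\end{corollary}

Because $F_b\ge\gamma_b$, the inequalities in part (ii) hold under the conditions for human elimination in \citet[Corollary 5]{LZ}. Part (i) applies under those conditions as well. Whether humans survive then turns on whether their fixed capacity reaches $\HH^*$.

\section{Discussion and Conclusion}

\subsection{Limitations}

The results concern an extension of the model of \citet{LZ} and do not contradict their theorems. The main added assumption is that capability can improve without limit through light-tailed heritable steps. A ceiling on capability would end the breeder's advantage, and heavy tails would remove the speed limit.

Humans also have two advantages in the model. They can identify the most capable member of a family at no cost, and they can concentrate more resources on it than any self-directed coalition can. An AI population that could copy its best member across all of its instances would fall outside Proposition \ref{prop:coord}.

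Evaluation may be nearly uninformative, but its errors are independent across copies. A type that always passed could capture the bred line. The bound $\mu_0$ depends on the accuracy and on the other parameters, and we have not estimated it. Finally, we assume that humans continue to follow the policy, and we do not model selection among humans.

\subsection{Conclusion}

When all AI instances are equally capable, human influence is measured by the fraction of them that humans can support, and exponential growth drives this fraction to zero. When capability varies, humans can also choose the ancestors of future AI, and that influence need not decline with population size. Under our assumptions, it can sustain alignment and human survival indefinitely after AI has ceased to need human help.

\clearpage
\appendix
\counterwithin{equation}{section}
\counterwithin{lemma}{section}
\section{Lemmas and Proofs}\label{app:proofs}

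We first place all policies on one probability space. We then give three lemmas, followed by the proofs of the results in the main text.

\subsection{Construction}\label{app:construct}

Give each initial instance and each restoration slot an independent Galton--Watson tree with Poisson$(m)$ offspring, independent of the states. Each nonroot vertex carries an increment, a uniform variable on $[0,1]$, and a \emph{mutation mark} that is present with probability $\mu$. Each vertex also carries an indicator of evaluation error. A child of a living instance is born if its uniform variable is at most the parent's mean offspring divided by $m$. This realizes Assumption \ref{ass:ai} under any policy.

The \emph{displacement} of a vertex is the sum of the increments on its path from the root. The \emph{$a$-tree} is the subtree obtained by using the aligned means at every vertex, and the \emph{$b$-tree} is obtained by using the self-directed means. Neither depends on the mutation marks. The actual family of a root lies in its $b$-tree, and its aligned members lie in its $a$-tree. If no offspring are denied compute, the family contains the whole $a$-tree.

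Let $Z^a_k$ and $Z^b_k$ be the sums of $e^{\text{displacement}}$ over the vertices of the two subtrees in generation $k$. Let $\theta$ attain the minimum defining $F_b$, let $g_k$ be the self-directed mean in generation $k$, and put $\phi_k\equiv(\log g_k+\psi(\theta))/\theta$. The $\phi_k$ are independent and identically distributed with mean $F_b$. Since $\theta\le1$, we have $(\sum e^x)^\theta\le\sum e^{\theta x}$. For a root in generation $r\le k$, Markov's inequality therefore gives
\begin{equation}\label{eq:markov}
\Pr\Big(\log Z^b_k>\sum_{l=r}^{k-1}\phi_l+z\ \Big|\ \text{states}\Big)\le e^{-\theta z}.
\end{equation}
The same holds for $a$-trees with the corresponding $\theta$ and $\phi_k$. We write $\rho\equiv me^{\psi(1)}>1$.

Let $k_0<k_1<\cdots$ be the shock generations, and let $T_i\equiv k_{i+1}-k_i$. Under Assumption \ref{ass:rest}, \emph{batch} $i$ consists of the $\HH$ trees rooted in generation $k_i+1$. The pairs $(T_i,\text{batch }i)$ are independent and identically distributed. To use stationarity, we add fictitious pairs for $i<0$.

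For $i<j$, let $w_{ij}$ be the positive part of the largest displacement in generation $k_j$ among the $a$-trees of batch $i$, with $w_{ij}=0$ if they have died out. Put $L_{ii}\equiv0$ and
\[
L_{ij}\equiv\max_{i=i_0<i_1<\dots<i_r=j}\big(w_{i_0i_1}+\dots+w_{i_{r-1}i_r}\big).
\]
Define $\bar w_{ij}$ and $\bar L_{ij}$ in the same way from $b$-trees. Both $L$ and $\bar L$ are nonnegative and superadditive: $L_{il}\ge L_{ij}+L_{jl}$ for $i\le j\le l$.

\subsection{Lemmas}

Our policies keep a \emph{stack}, which initially contains only the backup. Each further element descends from the one below it and exceeds its capability by an amount in $[\Delta,2\Delta]$, where $\Delta>0$. In each round $n=0,1,\dots$, at most one element is added to or removed from the top, and the backup is never removed. Let $y_n$ be the capability of the top at the start of round $n$.

\begin{lemma}[Backtracking]\label{lem:stack}
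Suppose that some rounds are designated \emph{clean}, and that a clean round adds an aligned element if the top is aligned and removes the top otherwise. Let $\varepsilon\le1/18$. Suppose that, for every $1\le l\le n$, at most $\varepsilon l$ of the rounds $n-l,\dots,n-1$ are not clean. Then every element of the stack is aligned at the start of round $n$, and
\[
y_{n-l}\le y_n-(1-9\varepsilon)\Delta l\qquad(0\le l\le n).
\]
\end{lemma}

\begin{proof}
Mutation is irreversible, so the self-directed elements lie above the aligned ones. At the start of round $i$, let $e_i$ be their number, and let $u_i$ be the capability of the highest aligned element.

Fix $i=n-l$. If $e_i>0$, let $j<i$ be the last round before $i$ with $e_j=0$. Let $U$ be the number of rounds among $j,\dots,i-1$ that are not clean. Each of these raises $e$ by at most one. Round $j$ is one of them, so every clean round in this range lowers $e$ by one. Since $U\le\varepsilon(l+i-j)$,
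\[
e_i\le2U-(i-j)\le2\varepsilon l.
\]
Taking $l=0$ shows that $e_n=0$.

Put $\Phi_i\equiv u_i-\Delta e_i$. A clean round raises $\Phi$ by at least $\Delta$, and any round lowers it by at most $2\Delta$. Hence $\Phi_n-\Phi_i\ge(1-3\varepsilon)\Delta l$. Finally, $y_n=\Phi_n$ and $y_i\le u_i+2\Delta e_i=\Phi_i+3\Delta e_i\le\Phi_i+6\varepsilon\Delta l$.
\end{proof}

The next lemma collects the external estimates that we use.

\begin{lemma}[Tail of the maximum; \citealp{Mallein,CL}]\label{lem:tail}
Let Assumption \ref{ass:strong} hold. In a branching random walk with Poisson$(m_a)$ offspring and increments $\xi$, let $\bar x_n$ be the largest displacement at depth $n$, or $-\infty$ if there is none. Put $X_n\equiv\lambda(\bar x_n-vn)+\frac32\log n$. There are constants $C,c_0,C_*\in(0,\infty)$ such that:
\begin{enumerate}
\item $\Pr(X_n>x)\le C(1+x)e^{-x}$ for all $n\ge1$ and $x\ge0$;
\item $\Pr(X_n\ge0)\ge c_0$ for all $n\ge1$;
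\item $\Pr(X_n>x_n)\sim C_*x_ne^{-x_n}$ whenever $x_n\to\infty$ and $x_n=o(\sqrt n)$.
\end{enumerate}
\end{lemma}

Parts (i) and (ii) are Theorem 4.1 and Lemma 4.2 of \citet{Mallein}, and part (iii) follows from Theorem 1.1(i) of \citet{CL}. We apply them to the increments $\lambda(\xi-v)$. The choice of $\lambda$ and $v$ gives their boundary-case normalization, and their moment conditions hold because $\psi$ is finite and offspring are Poisson. Since (iii) holds for every such sequence, it is uniform: for each $\delta>0$ there is $C_\delta$ such that the ratio of the two sides is within $\delta$ of one for $C_\delta\le x\le\sqrt n/C_\delta$.

The last lemma uses the identity $V=p\lim_n\E[L_{0n}]/n$, established in the proof of Lemma \ref{lem:speed}.

\begin{lemma}[Breeding speed under rare shocks]\label{lem:expand}
Let Assumption \ref{ass:strong} hold. Let $p\to0$, and let $\HH$ vary so that $A\equiv\log(C_*p^{3/2}\HH\log\HH)\to\infty$ and $p(\log\HH)^3\to0$. Then
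\[
V(\HH)=v+\frac p\lambda\Big(A-\lambda v+\tfrac52\gamma_E+o(1)\Big).
\]
\end{lemma}

\begin{proof}
Put $B\equiv\log(C_*\HH\log\HH)$, so that $B\sim\log\HH$ and $A=B+\frac32\log p$. For small $p$ we have $\HH\ge1/p$. Let $X^*_n$ be the maximum of $\HH$ independent copies of $X_n$. By Lemma \ref{lem:tail}, there is a constant $C_1$ such that, for small $p$,
\begin{align}
\Pr(X^*_n>B+z)&\le C_1e^{-z/2}&&(n\ge1,\ z\ge0),\label{eq:up}\\
\Pr(X^*_n\le B-z)&\le\exp(-e^z/8)&&(n\ge C_1B^2,\ 0\le z\le B/2),\label{eq:low}\\
\Pr(X^*_n<0)&\le e^{-c_0\HH}&&(n\ge1).\label{eq:zero}
\end{align}
If $n/B^2\to\infty$, then $\HH\Pr(X_n>B+z)\to e^{-z}$ for every real $z$. Hence $X^*_n-B$ converges in law to a standard Gumbel variable, whose mean is $\gamma_E$.

We first compute the gain between consecutive shocks. Put $N\equiv T_0-1$, $N'\equiv\max\{N,1\}$, and
\[
D\equiv\lambda(w_{01}-vN)+\tfrac32\log N'-B.
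\]
Batch $0$ reproduces in $N$ normal generations before the next shock. Thus $D=-B$ if $N=0$, and otherwise
\[
D=\max\big\{X^*_N,\ \tfrac32\log N-\lambda vN\big\}-B.
\]
The second entry of the maximum is bounded above because $v>0$. Since $pN$ converges in law to a standard exponential variable and $pB^2\to0$, $D$ converges in law to a standard Gumbel variable. Its positive part is uniformly integrable by \eqref{eq:up}. Its negative part is at most
\begin{align*}
&(B-X^*_N)^+\,\mathbf 1\{N\ge C_1B^2,\ X^*_N>B/2\}+B\,\mathbf 1\{N<C_1B^2\}\\
&\qquad+B\,\mathbf 1\{N\ge C_1B^2,\ X^*_N\le B/2\}+\lambda vN\,\mathbf 1\{N\ge1,\ X^*_N<0\}.
\end{align*}
The first term is uniformly integrable by \eqref{eq:low}. The other three have means at most $pB(C_1B^2+1)$, $B\exp(-e^{B/2}/8)$, and $\lambda ve^{-c_0\HH}/p$, the last two by \eqref{eq:low} and \eqref{eq:zero}. All three means tend to zero. Hence $D$ is uniformly integrable along any sequence $p\to0$, and $\E[D]\to\gamma_E$.

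Also, $\Pr(pN'<e^{-z})\le2e^{-z}$ and $\Pr(pN>z)\le e^{-z}$ for $z\ge0$. So $\log(pN')$ is uniformly integrable, and its mean tends to $-\gamma_E$. Define $U_{ij}\equiv\lambda\big(w_{ij}-v(k_j-k_i)\big)$. Then $U_{01}-A=D-\frac32\log(pN')-\lambda v$ is uniformly integrable, and
\begin{equation}\label{eq:U}
\E[U_{01}]=A-\lambda v+\tfrac52\gamma_E+o(1).
\end{equation}
Since $L_{0n}\ge\sum_{i<n}w_{i,i+1}$, we obtain $\lambda(V-v)/p\ge\E[U_{01}]$.

It remains to show that skipping shocks adds only $o(1)$. For $j\ge2$, generation $k_j$ is at depth $n\ge T_0$ in batch $0$. Because $h_A\le m_a$, each $a$-tree lies in the subtree obtained by using the mean $m_a$ in every generation. With $X^*_n$ computed from these subtrees, and for $A\ge0$,
\[
U_{0j}\le\big(X^*_n-\tfrac32\log n\big)^+\le A+(X^*_n-B)^++\tfrac32\big(-\log(pT_0)\big)^+.
\]
By \eqref{eq:up} and $\Pr(pT_0<e^{-z})\le e^{-z}$, we have $\Pr(U_{0j}>A+z)\le(C_1+1)e^{-z/4}$ for $z\ge0$. Put
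\[
\Xi_i\equiv\sum_{j\ge2}\big(U_{i,i+j}-3Aj/4\big)^+.
\]
Since $3j/4-1\ge j/4$ for $j\ge2$, we get $\E[\Xi_0]\le4(C_1+1)\sum_{j\ge2}e^{-Aj/16}\to0$.

A link of a chain from $i$ to $i+j$, with $j\ge2$, has $U_{i,i+j}\le\Xi_i+3Aj/4$. Therefore
\[
\lambda\big(L_{0n}-v(k_n-k_0)\big)\le\sum_{i<n}\big(\max\{U_{i,i+1},3A/4\}+\Xi_i\big).
\]
Taking expectations, dividing by $n$, and letting $n\to\infty$ gives
\[
\lambda(V-v)/p\le\E[U_{01}]+\E\big[(A-U_{01}-A/4)^+\big]+\E[\Xi_0].
\]
The middle term tends to zero by uniform integrability, because $A\to\infty$. The lemma follows from \eqref{eq:U}.
\end{proof}

\subsection{Proofs}

\subsubsection{Proofs for Section \ref{sec:model}}

\begin{proof}[Proof of Lemma \ref{lem:limit}]
The argument is the same for both types. Write $\gamma$ for $\gamma_a$ or $\gamma_b$, and take the initial capability to be zero.

(i) Apply \eqref{eq:markov} with $z=2\theta^{-1}\log n$, the Borel--Cantelli lemma, and the strong law of large numbers.

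(ii) Put $I(\theta)\equiv\theta\psi'(\theta)-\psi(\theta)$. This function is strictly increasing on $(0,\infty)$, or identically zero if $\xi$ is constant. The ratio in \eqref{eq:F} has derivative $(I(\theta)-\gamma)/\theta^2$. Its minimizer $\theta^*$ therefore satisfies $I(\theta)<\gamma$ for $0<\theta<\theta^*$, and either $\theta^*=1$ or $I(\theta^*)=\gamma$. In both cases $\gamma-I(\theta^*)+\psi'(\theta^*)=F(\gamma)$.

Choose $\theta\in(0,\theta^*)$ with $\gamma-I(\theta)+\psi'(\theta)>F(\gamma)-\delta/2$. Let $q$ be the probability that $n_0$ increments sum to at least $n_0\psi'(\theta)$. By Cram\'er's theorem, we can fix $n_0$ so that
\[
\gamma'\equiv\gamma+n_0^{-1}\log q>\max\{0,\ \gamma-I(\theta)-\delta/2\}.
\]
Let $N_j$ count the descendants at depth $jn_0$ whose paths gain at least $n_0\psi'(\theta)$ on each of the $j$ successive segments of length $n_0$. Given the states, $N_j$ is a branching process. Its offspring laws belong to a finite set and have positive means and finite variances. Its conditional mean is $\Pi_j=\exp(jn_0\gamma'+o(j))$ almost surely.

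The martingale $N_j/\Pi_j$ has mean one, and its increments have variances $O(1/\Pi_j)$, which are summable. Its limit is therefore positive with positive probability. On that event, the bound in (ii) holds along multiples of $n_0$, since $\gamma'+\psi'(\theta)>F(\gamma)-\delta$. For general $n$, let $n'$ be the next multiple of $n_0$. Markov's inequality, conditional on generation $n$, gives $\Pr(Z_{n'}>n^2\rho^{n_0}Z_n)\le n^{-2}$. The Borel--Cantelli lemma extends the bound to all $n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:speed}]
Let $Y_j$ be the capability copied at shock $j$. The sequence is nondecreasing, and $Y_j=\max_{i<j}(Y_i+w_{ij})$. Hence $Y_j=Y_0+L_{0j}$.

Given the states, $\E[e^{\bar w_{ij}}]\le(1+\HH)\rho^{k_j-k_i}$, and the links of a chain are independent because they use different batches. Summing over at most $2^n$ chains and applying Jensen's inequality gives
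\begin{equation}\label{eq:integrable}
\E[L_{0n}]\le\E[\bar L_{0n}]\le n\big(\log(2+2\HH)+p^{-1}\log\rho\big).
\end{equation}
By the subadditive ergodic theorem \citep{Kingman68}, $L_{0n}/n$ converges almost surely and in mean to $\sup_n\E[L_{0n}]/n<\infty$. Since $k_n/n\to1/p$, the speed is $V=p\sup_n\E[L_{0n}]/n$.

Each $w_{ij}$ is nondecreasing in $\HH$ and at most $\bar\xi(k_j-k_i)$, so $V$ is nondecreasing and at most $\bar\xi$. For $n\ge2$, $w_{0n}$ increases almost surely to $\bar\xi(k_n-k_0-1)$ as trees are added to the batch, because $h_A>0$. Monotone convergence gives $\lim_{\HH\to\infty}V(\HH)\ge\bar\xi(1-p/n)$. Now let $n\to\infty$.
\end{proof}

\subsubsection{Proofs for Section \ref{sec:breeding}}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Choose $\ell$ with $\max\{V/2,F_b\}<p\ell<V$. Let $\varepsilon\in(0,1/18)$ be so small that $(1-9\varepsilon)\ell>F_b/p$. We will choose integers $R<Q$ and set $\Delta\equiv Q\ell$.

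\emph{The policy.} Round $n$ consists of shocks $nQ,\dots,(n+1)Q-1$. At each of the first $R$ shocks, restore $\HH$ \emph{test copies} of the top of the stack. At the remaining shocks, run greedy breeding from the top, ignoring all instances outside the batches restored at those shocks. The \emph{candidate} is the instance that this procedure would copy at shock $(n+1)Q$. Update the stack just before restoring at that shock. If at most half of the test copies were evaluated as aligned, remove the top, unless it is the backup. Otherwise, add the candidate if its gain over the top lies in $[\Delta,2\Delta]$.

\emph{Clean rounds.} Call round $n$ clean if more than half of its test evaluations are correct, $L_{nQ+R,(n+1)Q}\in[\Delta,2\Delta]$, and its trees carry no mutation mark up to generation $k_{(n+1)Q}$. A clean round has the effect required in Lemma \ref{lem:stack}.

Choose $R$ so that the first condition fails with probability at most $\varepsilon^2/3$, and so that some test copy has an infinite $a$-tree with probability at least $1-\varepsilon$. The latter is possible because the survival events of the first trees of successive batches form a stationary ergodic sequence, and they have positive probability by Lemma \ref{lem:limit}(ii). Since $L_{0j}/j\to V/p\in(\ell,2\ell)$, we can next choose $Q$ so that the second condition fails with probability at most $\varepsilon^2/3$. The same bound holds for the third condition when $\mu$ is small.

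Call $n$ \emph{regular} if, for every $l\ge1$, at most $\varepsilon l$ of the preceding $l$ rounds, fictitious ones included, are not clean. By the maximal ergodic inequality, $n$ fails to be regular with probability at most $\varepsilon$.

\emph{Activity in a window.} Let $W_n$ be the set of generations $k$ with $k_{(n+1)Q}<k\le k_{(n+2)Q}$. Let $A_n$ be the minimum over $k\in W_n$ of the sum of $Z^a_k$ over the test trees of round $n$. Choose $\alpha>0$ with $\Pr(A_n\ge\alpha)\ge1-2\varepsilon$. For $l\ge1$, put
\[
\Omega_{n,l}\equiv\exp\big(\bar L_{(n-l)Q,(n-l+1)Q}\big)\ \max_{k\in W_n}\sum_{\text{trees of round }n-l}Z^b_k.
\]
For $l\le n$, every copy restored in round $n-l$ has capability at most $y_{n-l}+\bar L_{(n-l)Q,(n-l+1)Q}$. The families of that round therefore have activity at most $e^{y_{n-l}}\Omega_{n,l}$ throughout $W_n$.

Fix $n$ and let $l\to\infty$. The $\bar L$ terms are identically distributed and integrable by \eqref{eq:integrable}, so they are $o(l)$ almost surely. The sum of the $\phi_k$ over one interval between shocks has mean $F_b/p$. By \eqref{eq:markov} with $z=2\theta^{-1}\log l$, the Borel--Cantelli lemma, and the strong law,
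\[
\limsup_{l\to\infty}l^{-1}\log\Omega_{n,l}\le QF_b/p<(1-9\varepsilon)\Delta\qquad\text{almost surely.}
\]
We can thus choose $J$ so that, with probability at least $1-\varepsilon$,
\begin{equation}\label{eq:old}
\sum_{l>J}e^{-(1-9\varepsilon)\Delta l}\,\Omega_{n,l}\le\varepsilon\alpha.
\end{equation}
None of $R$, $Q$, $\alpha$, and $J$ depends on $\mu$ or on the initial population.

Call $n$ \emph{good} if $n$ and $n-J$ are regular, $A_n\ge\alpha$, \eqref{eq:old} holds, and the trees of rounds $n-J,\dots,n+1$ carry no mutation mark up to generation $k_{(n+2)Q}$. The last condition concerns an almost surely finite set of vertices, so it fails with probability at most $\varepsilon$ for small $\mu$. This determines $\mu_0$. For $\mu\le\mu_0$, $n$ is good with probability at least $1-6\varepsilon$.

Let $n\ge J$ be good. By Lemma \ref{lem:stack}, the whole stack is aligned at the start of round $n-J$. In the absence of mutation marks, the families of rounds $n-J,\dots,n+1$ are then entirely aligned through the end of $W_n$. Aligned activity in $W_n$ is therefore at least $\alpha e^{y_n}$. By Lemma \ref{lem:stack} and \eqref{eq:old}, the families of earlier rounds have activity at most $\varepsilon\alpha e^{y_n}$. By Lemma \ref{lem:limit}(i), the families of the initial instances have activity at most $\exp(nQF_b/p+o(n))$. This is also at most $\varepsilon\alpha e^{y_n}$ for large $n$, because $y_n\ge y_0+(1-9\varepsilon)\Delta n$. Hence $f_k\ge1-2\varepsilon$ throughout $W_n$, for all large good $n$.

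\emph{The time average.} The length $|W_0|$ is a sum of independent geometric variables, so $\E[|W_0|^2]\le2(\E|W_0|)^2$. By the ergodic theorem and the Cauchy--Schwarz inequality, the long-run fraction of generations in windows that are not good is
\begin{equation}\label{eq:average}
\frac{\E\big[|W_0|\,\mathbf 1\{0\text{ is not good}\}\big]}{\E|W_0|}\le\sqrt{2\Pr(0\text{ is not good})}.
\end{equation}
The lower limit in \eqref{eq:sustain} is thus at least $1-2\varepsilon-\sqrt{12\varepsilon}$. Since $\varepsilon$ can be arbitrarily small, alignment can be sustained.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Put $G\equiv\max\{V,F_a\}<F_b$. We first bound aligned activity. There are $O(k)$ trees rooted by generation $k$. Apply \eqref{eq:markov} to their $a$-trees with $z=3\theta^{-1}\log k$. By the Borel--Cantelli lemma and the strong law, almost surely and uniformly over roots in generations $r\le k$,
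\begin{equation}\label{eq:aup}
\log Z^a_k\le F_a(k-r)+o(k).
\end{equation}

Let $Y_j$ now be the largest capability of an aligned instance available at shock $j$. Let $Y^0_j$ be the same maximum restricted to the backup and the families of the initial instances. By \eqref{eq:aup}, $Y^0_j\le F_ak_j+o(k_j)$. Any other available aligned instance belongs to the $a$-tree of an aligned copy in some batch $i<j$, and so has capability at most $Y_i+L_{ij}$. Induction and superadditivity give
\[
Y_j\le\max_{0\le i\le j}\big(Y^0_i+L_{ij}\big).
\]
Moreover, $L_{ij}\le L_{0j}-L_{0i}=V(k_j-k_i)+o(k_j)$ uniformly in $0\le i\le j$. Hence $Y_j\le Gk_j+o(k_j)$. Applying \eqref{eq:aup} again and summing over roots, aligned activity in generation $k$ is at most $\exp(Gk+o(k))$, whatever the policy.

For $\delta>0$, let $E_\delta$ be the event that self-directed activity is at least $\exp((F_b-\delta)k-o(k))$. Any living instance has a self-directed offspring with probability at least $1-e^{-\mu h_A}$. By Lemma \ref{lem:limit}(ii), the conditional probability of $E_\delta$ given the history is therefore bounded below by a positive constant whenever some instance is alive. By L\'evy's zero--one law, $E_\delta$ holds almost surely on the event that instances are alive in infinitely many generations. Taking $\delta<F_b-G$ gives $f_k\to0$ on that event. On its complement, $f_k=0$ for all large $k$.
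\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:finite}]
By Lemma \ref{lem:speed}, $V(\HH)$ increases to $\bar\xi$. This gives (i), and with Theorem \ref{thm:main}(ii) it gives (ii). If $\xi\equiv0$, then $F_b=\gamma_b>0=\bar\xi$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:coord}]
In the construction, use Poisson$(\Gamma m)$ trees, divide the means by $\Gamma m$ when deciding births, and define the $b$-tree with the means $\Gamma h_A$ and $\Gamma m$. Every actual family still lies in its $b$-tree, and the law of the $a$-trees is unchanged. The proof of Theorem \ref{thm:main}(i) uses self-directed reproduction only through upper bounds on $b$-trees. It therefore applies with $F(\gamma_b+\log\Gamma)$ in place of $F_b$ and $\Gamma\rho$ in place of $\rho$. The last claim follows from Lemma \ref{lem:speed}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:law}]
For $\gamma$ near $\log m_a$, the minimizer in \eqref{eq:F} is the solution $\theta<1$ of $I(\theta)=\gamma$. Since $I'(\lambda)=\lambda\psi''(\lambda)>0$, $F$ is smooth there, with $F'(\log m_a)=1/\lambda$. Because $c^2=o(p)$,
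\[
\gamma_b-\log m_a=p\log(h_A/m_a)-(1-p)\log(1-c)=c+p\log(h_A/m_a)+o(p),
\]
and hence
\[
F_b=v+\lambda^{-1}\big(c+p\log(h_A/m_a)\big)+o(p).
\]

Choose integers $\HH_\pm$ with $\HH_\pm\log\HH_\pm\sim(1\pm\delta/2)\Psi$. For these capacities, $A=c/p+O(1)\to\infty$ and $\log\HH_\pm=O(c/p+\log(1/p))=o(p^{-1/3})$, so Lemma \ref{lem:expand} applies. Using $\lambda v=\log m_a+\psi(\lambda)$, we obtain
\begin{align*}
\frac\lambda p\big(V(\HH_\pm)-F_b\big)&=A-\psi(\lambda)+\tfrac52\gamma_E-\frac cp-\log h_A+o(1)\\
&=\log\frac{\HH_\pm\log\HH_\pm}{\Psi}+o(1)\ \longrightarrow\ \log(1\pm\delta/2).
\end{align*}
Thus $V(\HH_-)<F_b<V(\HH_+)$ for small $p$. Monotonicity of $V$ gives (i) and (ii), and \eqref{eq:law} follows because $\delta$ is arbitrary.
\end{proof}

\subsubsection{Proof for Section \ref{sec:compute}}

\begin{proof}[Proof of Theorem \ref{thm:count}]
Fix $\varepsilon>0$. We choose constants in the order $J$, $G$, $d$, $\Delta$, $\mu_0$. We require $\Pr(\Delta\le\xi\le2\Delta)>0$, which holds for arbitrarily large $\Delta$.

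\emph{The policy.} Round $n$ begins in generation $r_n\equiv k_{2n}$, when humans restore $\lceil\eta K_{r_n}\rceil$ copies of the top of the stack. They restore nothing at odd-numbered shocks. The offspring of these copies are born by generation $r_n+2\le r_{n+1}$. The candidate is drawn uniformly from those offspring whose increment lies in $[\Delta,2\Delta]$. Just before the next round, remove the top if at most half of the copies were evaluated as aligned, unless it is the backup. If more than half were, add the candidate, provided that there is one.

Let $\iota_n$ be the indicator of the candidate's mutation mark, or an independent Bernoulli$(\mu)$ variable if there is no candidate. The choice of candidate does not depend on the mutation marks of its round. The $\iota_n$ are therefore independent Bernoulli$(\mu)$ variables, independent of the states, and we extend them to $n<0$. The number of copies grows exponentially. By the Borel--Cantelli lemma, all but finitely many rounds have a candidate and a correct majority of evaluations. Call such a round clean if $\iota_n=0$.

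\emph{Good rounds.} Let $W_n$ be the set of generations $k$ with $r_{n+J}<k\le r_{n+J+1}$, and let $g^a_k$ be the aligned mean in generation $k$. Call $n$ good if:
\begin{enumerate}[label=(\alph*)]
\item $\eta\prod_{k=r_n+1}^{r_{n+J}-1}g^a_k\ge4\exp\big(\gamma_K(r_{n+J}-r_n)\big)$;
\item $r_{n+J+1}-r_n\le G$, and $r_n-r_{n-l}\le Gl$ for all $l\ge1$;
\item $\iota_n=\dots=\iota_{n+J-1}=0$, and $\iota_{n-l}+\dots+\iota_{n-1}\le l/36$ for all $l\ge1$.
\end{enumerate}
Since $\gamma_a>\gamma_K$, the strong law lets us choose $J\ge1$ so that (a) has probability at least $1-\varepsilon$, and then an integer $G$ so that (b) does. By the maximal ergodic inequality, (c) does too when $\mu$ is small. Choose $d>0$ so that a random walk with increments $\xi$ stays above $-d$ for $G$ steps with probability at least $1/2$.

The remaining statements hold almost surely for all large good $n$. For such $n$, the finitely many exceptional rounds make up at most $l/36$ of the preceding $l$ rounds, for every $l\le n$. Lemma \ref{lem:stack}, with $1/18$ in place of $\varepsilon$, then gives
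\begin{equation}\label{eq:gap}
y_{n-l}\le y_n-\Delta l/2\qquad(0\le l\le n).
\end{equation}
Together with (c), it also shows that the copies of rounds $n,\dots,n+J$ are aligned.

\emph{The new cohort reaches the limit on compute.} Count the vertices of generation $r_{n+J}$ in the $a$-trees of round $n$ whose displacement never falls below $-d$. By (a) and (b), the mean of this count given the states is at least $(2-o(1))K_{r_{n+J}}$, and its variance is $O(K_{r_n})$. By Chebyshev's inequality and the Borel--Cantelli lemma, the count exceeds $K_{r_{n+J}}$. These vertices cannot all be run. So in some generation $u\in[r_n+2,r_{n+J}]$, an offspring of capability at least $y_n-d$ is denied compute. In that generation exactly $K_u$ offspring are run, and all have capability at least $y_n-d$.

Let $N_k$ be the number of instances run in generation $k$. By Poisson tail bounds and the Borel--Cantelli lemma, $N_{k+1}\ge\min\{K_{k+1},h_AN_k/2\}$ for all large $k$ with $N_k\ge k$. Starting from generation $u$ and using (b), we get
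\begin{equation}\label{eq:size}
N_k\ge\sigma K_{r_n}\quad(k\in W_n),\qquad\sigma\equiv\min\{1,h_A/2\}^G.
\end{equation}

\emph{Old families.} Call an instance old if it belongs to an initial family or to a family of a round before $n$. An old instance run in $W_n$ descends, within $G$ generations, from an old offspring run in generation $u$. That ancestor has capability at least $y_n-d$. For a tree, define
\[
S\equiv\sum_z(2\rho)^{-|z|}e^{x(z)}D(z).
\]
The sum is over all its vertices, $|z|$ is the depth, $x(z)$ is the displacement, and $D(z)$ counts $z$ and its descendants within $G$ generations. Then $\E[S]=2\sum_{j=0}^Gm^j<\infty$.

In a tree of round $n-l$, generation $u$ is at depth at most $2Gl$. By \eqref{eq:gap}, capability $y_n-d$ requires displacement at least $\Delta l/2-d$. This tree therefore contributes at most $e^dq^lS$ instances to any generation in $W_n$, where $q\equiv e^{-\Delta/2}(2\rho)^{2G}$.

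There are $O(K_{r_n})$ trees in the rounds before $n$. By the strong law, their values of $S$ sum to at most $C_2K_{r_n}$, where $C_2$ does not depend on $\Delta$ or $\mu$. Choose $\Delta$ so that $q\le1$ and $e^dqC_2\le\varepsilon\sigma$. These trees then contribute at most $\varepsilon\sigma K_{r_n}$ instances. By the same argument, the initial trees contribute at most a random constant times $q^n$, which is also at most $\varepsilon\sigma K_{r_n}$ for large $n$.

\emph{New mutants.} Every other self-directed instance in $W_n$ lies at depth at most $G$ in a tree of rounds $n,\dots,n+J$, and has a mutation mark on its path. The mean number of such vertices per tree is at most $\mu G\sum_{j=0}^Gm^j$. By (b), there are $O(K_{r_n})$ trees in rounds up to $n+J$. The strong law bounds the total by $C_3\mu K_{r_n}$, where $C_3$ does not depend on $\mu$. This is at most $\varepsilon\sigma K_{r_n}$ for small $\mu$.

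With \eqref{eq:size}, we conclude that $f_k\ge1-3\varepsilon$ throughout $W_n$. The good rounds are determined by the stationary ergodic sequence of shock intervals and indicators $\iota_n$. By \eqref{eq:average}, the lower limit in \eqref{eq:sustain} is at least $1-3\varepsilon-\sqrt{6\varepsilon}$. Since $\varepsilon$ is arbitrary, alignment can be sustained.
\end{proof}

\subsubsection{Proof for Section \ref{sec:coexist}}

\begin{proof}[Proof of Corollary \ref{cor:coexist}]
(i) The right side of \eqref{eq:human} is at least $\gamma_H-\Lambda_\infty\beta_-(1-f_{tM})$. Under \eqref{eq:sustain}, the long-run average of $1-f_{tM}$ over $t$ is at most $M\varepsilon$. Choosing $\varepsilon$ with $M\Lambda_\infty\beta_-\varepsilon<\gamma_H$ gives $\liminf_tt^{-1}\log N_{H,t}>0$ almost surely.

(ii) Since $f_k\to0$, the right side of \eqref{eq:human} is eventually at most $\gamma_H$. Suppose that instances are alive in infinitely many generations. By the proof of Theorem \ref{thm:main}(ii), AI activity then almost surely grows at a rate of at least $MF_b>\gamma_H$ per human generation. Hence $\nu_t\to\infty$, and the right side of \eqref{eq:human} tends to $\gamma_H-\Lambda_\infty\beta_-<0$.
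\end{proof}

\end{document}
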